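# Exact oracle complexity bounds for Hessian-barrier algorithms in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian-barrier algorithm (HBA) of Dvurechensky, Staudigl and Uribe seeks a point at which the gradient of a non-convex function is at most $\varepsilon$ in the local norm of a generalized self-concordant kernel. It assumes a one-sided descent inequality relative to the kernel, with constant $L$, and an initial gap of at most $\Delta$. We determine how far its guarantees can be improved under these assumptions.

For the logarithmic barriers of the orthant and the semidefinite cone, in sufficiently high dimension, the oracle complexity is exactly $\lceil \Delta/(\varepsilon-L\ln(1+\varepsilon/L))\rceil$. HBA with zero barrier weight attains this number, and no randomized first-order method saves even one query. For every standard self-concordant kernel on every convex set of dimension $n\gg\varepsilon^{-6}$, the complexity is $(2+o(1))L\Delta/\varepsilon^2$ as $\varepsilon\to0$.

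HBA is also exactly optimal in the worst case over all dimensions and all kernels of order $\nu\in(2,3)$ with given self-concordance and strong convexity constants. For $\nu\in(3,4]$, the corresponding worst-case complexity is infinite.

## 1 Introduction

We are concerned with the problem

$$f^*=\inf\{f(x):x\in\mathcal C\},\tag{P}$$

where $\mathcal C\subseteq\mathbb R^n$ is open and convex. The objective $f\in\mathbf C^1(\mathcal C)$ may be non-convex and may be singular at the boundary. The set carries a barrier $h$, called the kernel, whose Hessian $H(x)$ defines a local norm and whose Bregman divergence is denoted by $D_h$. Smoothness is measured relative to the kernel, as in [4, 5]:

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+LD_h(y,x)\qquad\forall x,y\in\mathcal C.\tag{L}$$

A point is $\varepsilon$-stationary if

$$\chi_f(x):=\langle H(x)^{-1}\nabla f(x),\nabla f(x)\rangle^{1/2}\le\varepsilon .$$

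For generalized self-concordant kernels of order $\nu\in(2,4]$, Dvurechensky, Staudigl and Uribe [11] analyze an explicit Riemannian gradient scheme, the Hessian-barrier algorithm. They call its step size optimal because it maximizes a one-step estimate. They call its $\mathcal O(\varepsilon^{-2})$ rate optimal by comparison with the literature on other problem classes.

Neither argument excludes a better method. HBA has no memory, ignores function values, and uses a worst-case bound on a kernel that it knows completely. A competitor could exploit any of these facts, or could work with a particularly favorable barrier. We show that, for self-concordant kernels in high dimension, none of this improves the leading constant. On the orthant and the semidefinite cone, it brings no improvement at all.

### 1.1 Our approach

A lower bound with a sharp constant has to force steps that gain no more than the descent estimate promises. We therefore build the objective as a minimum of finitely many functions, called pieces, each of which satisfies (L) almost with equality. The pieces are arranged in levels. Wherever a piece before the last level is nearly stationary, a piece of the next level lies below it. Each level is displaced in new random directions, so a query uncovers at most one level.

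Hiding random directions is a classical idea [15, 19, 6]. Two further ingredients let us use it without losing a constant factor.

First, the curvature of the pieces increases very slightly from one level to the next. Distant queries then see only early levels. This replaces the radial compression of the space used in [6], and it works on an arbitrary convex set.

Second, smoothing a minimum creates stationary points along its ridges. We do not remove these points. We move the ridges by a small random perturbation, so that finitely many queries are unlikely to come close to them. The smoothing itself is local, in the spirit of [13].

### 1.2 Available complexity results

*Euclidean, non-convex.* Carmon, Duchi, Hinder and Sidford [6] proved that randomized methods need $\Omega(L\Delta/\varepsilon^2)$ queries for functions with Lipschitz gradient in high dimension. Their constant is not sharp. Exact worst-case rates are known for the gradient method itself [1, 17], but these do not bound other methods. In the plane, $\mathcal O(1/\varepsilon)$ queries suffice [14].

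*Exact optimality.* Drori [8] determined the exact complexity of smooth convex minimization. Gradient descent is exactly optimal under a restricted secant inequality combined with an upper error bound [12]. Both results concern Euclidean geometry and convergence to a global minimum.

*Relatively smooth, convex.* Dragomir, Taylor, d'Aspremont and Bolte [7] showed that the Bregman gradient method is optimal within a factor of two, among methods satisfying a span condition. Their kernel is constructed together with the objective. For the entropy kernel, Aguirre and Ostrovskii [2] proved optimality up to a logarithmic factor.

*Barrier methods, non-convex.* The analysis in [11] was followed by $\mathcal O(\varepsilon^{-2})$ upper bounds for approximate KKT points over cones [9] and general convex sets [10]. We know of no earlier lower bound for non-convex problems under (L) that has a sharp constant and applies to all methods.

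### 1.3 Our contribution

Let $\omega(t)=t-\ln(1+t)$ and $\omega_*(t)=-t-\ln(1-t)$. All results concern the one-sided condition (L). The lower bounds hold for randomized first-order methods that know the kernel. Unless stated otherwise, HBA is run with barrier weight $\mu=0$; Remark 3.2 treats $\mu>0$.

1. For every standard self-concordant kernel in sufficiently high dimension, and $\varepsilon\le L/3$, the complexity lies between $\lceil\Delta/(L\omega_*(\varepsilon/L))\rceil$ and $\lceil\Delta/(L\omega(\varepsilon/L))\rceil$. A dimension polynomial in $1/\varepsilon$ already forces the leading term $2L\Delta/\varepsilon^2$ (Theorem 5.1 and Corollary 5.2).
2. For the logarithmic barriers of the orthant and the semidefinite cone in sufficiently high dimension, the upper value is the exact complexity (Theorem 5.5).
3. For $\nu\in(2,3]$, we compute the exact worst-case complexity over all dimensions and all $\sigma$-strongly convex kernels with a given constant $M$. The step-size rule of [11] attains it. For $\nu\in(3,4]$, this complexity is infinite (Theorem 5.6).
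4. For $\nu=4$, the $\mathcal O(\varepsilon^{-2})$ guarantee stated in [11, Thm. 5.10] fails on a fixed one-dimensional $L^p$ problem (Example 5.7).

Section 2 fixes the model, and Section 3 recalls the upper bound. Section 4 gives a general criterion for lower bounds, whose proof is in Appendix A. Section 5 contains the main results.

*Notation.* We write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. The local norms are $\|v\|_x=\langle H(x)v,v\rangle^{1/2}$ and $\|g\|_x^*=\langle H(x)^{-1}g,g\rangle^{1/2}$. We set $r^+=\max\{r,0\}$. For a scalar function $\psi$, we put $\psi^*(t)=\sup\{tr-\psi(r):r\ge0,\ r\in\operatorname{dom}\psi\}$.

## 2 Setup and preliminaries

### 2.1 Generalized self-concordant kernels

A *kernel* on $\mathcal C$ is a function $h\in\mathbf C^3(\mathcal C)$ with $H=\nabla^2h\succ0$ that tends to $+\infty$ at every boundary point of $\mathcal C$.

**Definition 2.1** ([18, 11]). Let $M>0$ and $\nu\in(2,4]$. A kernel belongs to $\mathcal F_{M,\nu}(\mathcal C)$ if

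$$|D^3h(x)[v,u,u]|\le M\|u\|_x^2\|v\|_x^{\nu-2}\|v\|_2^{3-\nu}\qquad\forall x\in\mathcal C,\ u\in\mathbb R^n,\ v\neq0.$$

For $\nu>3$, it must also be coercive.

Members of $\mathcal F_{2,3}(\mathcal C)$ are called *standard self-concordant*. They include all self-concordant barriers of sets containing no line. We use the following classical facts [16, Sec. 4.1].

**Lemma 2.2.** *Let $h\in\mathcal F_{2,3}(\mathcal C)$ and $x,z\in\mathcal C$, and put $\lambda=\|\nabla h(x)-\nabla h(z)\|_x^*$.*

*(a) $D_h(x,z)\ge\omega(\|x-z\|_z)$.*

*(b) $D_h(x,z)\ge\omega(\lambda)$. If $\lambda<1$, then also $D_h(x,z)\le\omega_*(\lambda)$.*

*(c) If $\|d\|_z^*<1$, there is a unique $z'\in\mathcal C$ with $\nabla h(z')=\nabla h(z)+d$.*

By the inverse function theorem, $z'$ depends continuously on $d$. By (a) and the barrier property, the sublevel sets of $D_h(\cdot,z)$ are compact subsets of $\mathcal C$.

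### 2.2 The minimization problem

Fix a kernel $h$, a point $x^0\in\mathcal C$ and numbers $L,\Delta,\varepsilon>0$. A function $f\in\mathbf C^1(\mathcal C)$ is *admissible* if it satisfies (L) and $f(x^0)-f^*\le\Delta$. Condition (L) is equivalent to convexity of $Lh-f$.

A *method* generates queries $x^1,x^2,\ldots\in\mathcal C$. The query $x^k$ is a measurable function of a random seed and of the answers $(f(x^j),\nabla f(x^j))$, $j<k$. It may depend arbitrarily on $\mathcal C,h,x^0,L,\Delta,\varepsilon$. The method *succeeds within $N$ queries* if one of $x^1,\dots,x^N$ is $\varepsilon$-stationary. In particular, the reported point counts as a query.

**Definition 2.3.** The complexity $\mathbf N(h,x^0)$ is the least $N$ for which some method succeeds within $N$ queries with probability at least $1/2$ on every admissible function.

This number is invariant under invertible affine changes of variables and under adding an affine function to $h$. Dividing $f,\Delta,\varepsilon$ by $L$ reduces every statement to the case $L=1$.

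The equality constraints $Ax=b$ of [11] are covered by taking the affine space as the ambient space, with the oracle of the restricted objective. Then $n$ is the dimension of the feasible set, and $\chi_f(x)=\min_y\|\nabla f(x)-A^\top y\|_x^*$.

Our hard objectives have compact sublevel sets in $\mathcal C$. Extended by $+\infty$, they therefore meet the semicontinuity and level-set assumptions of [11].

## 3 The Hessian-barrier method

Let $\nu\in(2,3]$ and $q=2/(\nu-2)\ge2$. For $c>0$, define $\varphi_c$ on $(-\infty,1/c)$ by

$$\varphi_c(0)=\varphi_c'(0)=0,\qquad\varphi_c''(r)=(1-cr)^{-q}.$$

Inverting $\varphi_c'$ gives

$$\varphi_c^*(t)=\frac1c\int_0^t\Big[1-\big(1+(q-1)cs\big)^{-1/(q-1)}\Big]ds .$$

For $\nu=3$ and $c=1$, we have $\varphi_c=\omega_*$ and $\varphi_c^*=\omega$.

At a point $x$ with $\nabla f(x)\ne0$, let

$$d=-H(x)^{-1}\nabla f(x),\qquad\lambda=\chi_f(x),\qquad\delta=\frac Mq\lambda^{\nu-2}\|d\|_2^{3-\nu}.$$

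HBA starts at $x^1=x^0$ and moves from $x$ to $x+\alpha d$, where

$$\alpha=\frac1\delta\Big[1-\big(1+(q-1)\delta/L\big)^{-1/(q-1)}\Big].$$

This is the rule of [11, Prop. 3.5] with $\mu=0$. The next statement is the descent estimate of that paper, before its constants are simplified. We include the short proof.

**Proposition 3.1.** *Let $h\in\mathcal F_{M,\nu}(\mathcal C)$ with $\nu\in(2,3]$. If $\nu<3$, assume $H\succeq\sigma I$ on $\mathcal C$ for some $\sigma>0$. Put*

$$c=\frac Mq\,\sigma^{(\nu-3)/2},\tag{3.1}$$

*so that $c=M/2$ when $\nu=3$. On every admissible function, HBA succeeds within $\lceil\Delta/(L\varphi_c^*(\varepsilon/L))\rceil$ queries.*

*Proof.* Put $v=d/\lambda$ and $c_x=\delta/\lambda=(M/q)\|v\|_2^{3-\nu}\le c$. The function $g(r)=\|v\|_{x+rv}^2$ satisfies $g(0)=1$ and $|g'|\le qc_xg^{1+1/q}$. Hence $g(r)\le(1-c_xr)^{-q}$ for $0\le r<1/c_x$, as long as $x+rv\in\mathcal C$.

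Integrating twice gives $D_h(x+rv,x)\le\varphi_{c_x}(r)$. By the barrier property, the ray cannot reach the boundary at any $r<1/c_x$. From (L),

$$f(x+rv)\le f(x)-\lambda r+L\varphi_{c_x}(r).$$

The right-hand side is minimized at $r=\alpha\lambda$. The step therefore decreases $f$ by at least $L\varphi_{c_x}^*(\lambda/L)\ge L\varphi_c^*(\lambda/L)$. Since $\varphi_c^*$ is strictly increasing, $N$ unsuccessful queries imply $NL\varphi_c^*(\varepsilon/L)<\Delta$. ∎

**Remark 3.2.** The method $\mathrm{HBA}(\mu,L)$ of [11] is the same scheme applied to $F_\mu=f+\mu h$ with constant $L+\mu$. Suppose that $h$ is a $\theta$-self-concordant barrier, so that $\|\nabla h(x)\|_x^*\le\sqrt\theta$, and that $x^0$ minimizes $h$. Then $F_\mu$ has initial gap at most $\Delta$, and $\chi_f\le\chi_{F_\mu}+\mu\sqrt\theta$. Proposition 3.1 applies with $L+\mu$ and $\varepsilon-\mu\sqrt\theta$ in place of $L$ and $\varepsilon$. For $\mu=o(\varepsilon/\sqrt\theta)$, it gives $(2+o(1))L\Delta/\varepsilon^2$ queries as $\varepsilon\to0$.

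## 4 Hard objective functions

In this section $L=1$ and $h$ is any kernel. Let $Z_1,\dots,Z_N$ be independent random elements, and let $I_1,\dots,I_N$ be disjoint, nonempty, finite index sets. Each $i\in I_k$ labels a *piece of level $k$*. This is a function $P_i\in\mathbf C^1(\mathcal C)$ that depends measurably on $Z_1,\dots,Z_k$ only.

Given $\kappa>0$, we call a piece *active* at $x$ if

$$P_i(x)<\min_jP_j(x)+\kappa ,$$

where the minimum runs over all levels.

**Definition 4.1.** The pieces form an *$(N,\pi)$-hard family* if the following conditions hold for some constants $\kappa>0$, $\bar\varepsilon>\varepsilon$ and $\Delta_0<\Delta$.

**(A)** In every realization, each $h-P_i$ is convex, each $P_i$ has compact sublevel sets in $\mathcal C$ and satisfies $P_i\ge-\Delta_0$, and $\min_iP_i(x^0)\le0$.

**(B)** Fix any $k\le N$, any $x\in\mathcal C$ and any values of $Z_1,\dots,Z_{k-1}$. With probability at least $1-\pi$ over $Z_k,\dots,Z_N$, every piece active at $x$ has level at most $k$ and satisfies $\chi_{P_i}(x)>\bar\varepsilon$.

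**Proposition 4.2.** *Suppose that an $(N,\pi)$-hard family exists, with $\pi>0$. Then for every method there is an admissible function with compact sublevel sets on which the method succeeds within $N$ queries with probability at most $(N+1)\pi$.*

*Proof.* See Appendix A. ∎

Condition (B) concerns only the gradients of individual pieces. Their convex combinations may vanish. This freedom is what allows sharp constants.

## 5 Complexity analysis

### 5.1 Arbitrary self-concordant kernels

**Theorem 5.1.** *Let $\varepsilon\le L/3$, $s\in(0,1]$ and $\pi\in(0,1)$. Suppose that the integer $N\ge1$ satisfies*

$$(1+s)NL\,\omega_*(\varepsilon/L)\le\Delta,\qquad n\ge10^9s^{-4}N^2\big(N+\ln(1/\pi)\big).$$

*Let $\mathcal C\subseteq\mathbb R^n$, $h\in\mathcal F_{2,3}(\mathcal C)$ and $x^0\in\mathcal C$ be arbitrary. For every method there is an admissible function on which it succeeds within $N$ queries with probability at most $\pi$.*

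*Proof.* We take $L=1$ and construct a hard family.

*Parameters.* Set

$$\gamma=\frac s{40N},\qquad\ell_k=1-(N-k)\gamma,\qquad\varepsilon'=\Big(1+\frac s{20}\Big)\varepsilon,\qquad\bar\varepsilon=\ell_0\varepsilon'>\varepsilon,$$

$$\tau=\omega_*(\varepsilon'),\qquad m=\frac{s\tau}{12},\qquad w=\tau+3m,\qquad\kappa=\frac{\gamma m}4 .$$

We have $\varepsilon'\le0.35$, and hence $w<0.11<\omega(1)$. For $0<t\le1/2$, we have $t\omega_*'(t)/\omega_*(t)\le2/(1-t)\le4$. Thus $\tau\le(1+s/20)^4\omega_*(\varepsilon)\le(1+s/4)\omega_*(\varepsilon)$, and

$$\Delta_0:=N(1+\gamma)w\le N(1+s/40)(1+s/4)^2\omega_*(\varepsilon)<\Delta .$$

*The pieces.* To every word $v\in\{+,-\}^k$, $0\le k\le N$, we attach a center $z_v\in\mathcal C$. The empty word has center $x^0$.

If $v$ has length less than $N$, draw $u_v$ uniformly from the Euclidean unit sphere, independently of all other draws. The vector $g_v=H(z_v)^{1/2}u_v$ satisfies $\|g_v\|_{z_v}^*=1$. The centers of the two children $v'=v\pm$ are defined by

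$$\nabla h(z_{v'})=\nabla h(z_v)+d_{v'},\qquad d_{v'}=\pm t_{v'}g_v,\qquad D_h(z_v,z_{v'})=w .$$

A suitable $t_{v'}\in(0,1)$ exists by Lemma 2.2(b),(c). Indeed, as a function of $t\in[0,1)$, the divergence is continuous, vanishes at $0$ and is at least $\omega(t)$. We take the least suitable $t_{v'}$ and note that $\omega(t_{v'})\le w$.

Let $Z_k$ consist of the vectors $u_v$ with $v$ of length $k-1$. For $v$ of length $k$, define

$$P_v=a_k+\ell_kD_h(\cdot,z_v),\qquad a_0=0,\qquad a_k=a_{k-1}-\ell_kw-\gamma(\tau+m).$$

The pieces are the functions $P_v$ with $1\le k\le N$.

Fix $x$ and abbreviate $D_v=D_h(x,z_v)$. If $v'$ is a child of $v$ and has length $k$, the three-point identity gives

$$D_{v'}=D_v+w-\langle d_{v'},x-z_v\rangle,\tag{5.1}$$

$$P_{v'}(x)-P_v(x)=\gamma(D_v-\tau-m)-\ell_k\langle d_{v'},x-z_v\rangle.\tag{5.2}$$

*Condition (A).* Since $0<\ell_k\le1$, each $h-P_v$ is convex and each $P_v$ has compact sublevel sets. Moreover, $P_v\ge a_N\ge-\Delta_0$. By (5.2), the pieces of level one equal $-\gamma m$ at $x^0$.

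*Nearly stationary pieces.* Lemma 2.2(b) yields

$$\chi_{P_v}(x)\le\bar\varepsilon\ \Longrightarrow\ \|\nabla h(x)-\nabla h(z_v)\|_x^*\le\varepsilon'\ \Longrightarrow\ D_v\le\tau .\tag{5.3}$$

If $v$ has length less than $N$, one of its children satisfies $\langle d_{v'},x-z_v\rangle\ge0$. When $D_v\le\tau$, this child lies at least $\gamma m$ below $P_v$ at $x$, by (5.2). Therefore, in every realization, all active pieces of level less than $N$ satisfy $\chi_{P_v}(x)>\bar\varepsilon$.

*Condition (B).* Fix $k$, $x$ and $Z_1,\dots,Z_{k-1}$. Put $\xi=\gamma m/(16w)\ge s^2/(9600N)$. Let $E$ be the event that

$$|\langle g_v,x-z_v\rangle|\le\xi\|x-z_v\|_{z_v}\quad\text{for all words of length }k-1,\dots,N-1 .$$

For a fixed unit vector $e$ and a uniform unit vector $u$, we have $\mathbb P(|\langle u,e\rangle|>\xi)\le2\exp(-n\xi^2/2)$ [3, Lem. 2.2]. Each $u_v$ is independent of $z_v$. A union bound and the assumption on $n$ give

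$$\mathbb P(E^c)\le2^{N+1}\exp(-n\xi^2/2)\le\frac\pi{N+1}.$$

Assume that $E$ holds. Consider one of these words $v$ and a child $v'$, and put $r=\|x-z_v\|_{z_v}$ and $t=t_{v'}$. We know that $\omega(r)\le D_v$ and $\omega(t)\le w$. Also, $\omega(a)\ge\frac14\min\{a^2,a\}$ for all $a\geq0$.

If $r\le1$, then $tr\le(t^2+r^2)/2\le2(D_v+w)$. If $r>1$, then $tr\le r\le4D_v$. In both cases,

$$|\langle d_{v'},x-z_v\rangle|\le\xi tr\le\frac{\gamma m}{4w}(D_v+w).\tag{5.4}$$

By (5.1) and (5.4), every word $v$ of length at least $k$ satisfies $D_v\ge w-m>\tau$. Hence its piece satisfies $\chi_{P_v}(x)>\bar\varepsilon$, by (5.3).

For such a word we also have

$$D_v-\tau-m\ge\frac m{2w}(D_v+w),$$

because this holds at $D_v=w-m$ and the left-hand side has the larger slope. Combining it with (5.2) and (5.4), we obtain for each child

$$P_{v'}(x)-P_v(x)\ge\frac{\gamma m}{4w}(D_v+w)\ge\kappa .$$

Thus no piece of level greater than $k$ is active. Active pieces of level less than $k$ were treated above. The family is $(N,\pi/(N+1))$-hard, and Proposition 4.2 applies. ∎

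**Corollary 5.2.** *Fix $L$ and $\Delta$. The following statements hold uniformly over $\mathcal C\subseteq\mathbb R^n$, $h\in\mathcal F_{2,3}(\mathcal C)$ and $x^0\in\mathcal C$.*

*(a) For fixed $\varepsilon\le L/3$ and all sufficiently large $n$,*

$$\left\lceil\frac\Delta{L\omega_*(\varepsilon/L)}\right\rceil\le\mathbf N(h,x^0)\le\left\lceil\frac\Delta{L\omega(\varepsilon/L)}\right\rceil .$$

*(b) If $\varepsilon\to0$ and $n\varepsilon^6\to\infty$, then $\mathbf N(h,x^0)=(2+o(1))L\Delta/\varepsilon^2$.*

*Proof.* The upper bounds follow from Proposition 3.1. For (a), every positive integer $N<\Delta/(L\omega_*(\varepsilon/L))$ satisfies the first hypothesis of Theorem 5.1 for some $s>0$. Take $\pi=1/4$.

For (b), fix $s$ and take $N=\lfloor\Delta/((1+s)L\omega_*(\varepsilon/L))\rfloor=\mathcal O(\varepsilon^{-2})$. The hypothesis on $n$ eventually holds. Now use $\omega(t)\sim\omega_*(t)\sim t^2/2$, and let $s\downarrow0$. ∎

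The same theorem settles the Euclidean case of (L).

**Corollary 5.3.** *Fix $L,\Delta,\varepsilon>0$, and let $h=\frac12\|\cdot\|_2^2$ on $\mathbb R^n$. For all sufficiently large $n$, we have $\mathbf N(h,x^0)=\lceil2L\Delta/\varepsilon^2\rceil$. Gradient descent with step $1/L$ attains this number.*

*Proof.* Every unsuccessful gradient step decreases $f$ by more than $\varepsilon^2/(2L)$, which gives the upper bound.

For every $a>0$, the data $(ah,L/a,\varepsilon/\sqrt a)$ define the same problem as $(h,L,\varepsilon)$, and $ah\in\mathcal F_{2,3}(\mathbb R^n)$. As $a\downarrow0$, we have $(L/a)\omega_*(\varepsilon\sqrt a/L)\to\varepsilon^2/(2L)$. Apply Corollary 5.2(a) with a sufficiently small $a$. ∎

### 5.2 Logarithmic barriers

The two bounds in Corollary 5.2(a) differ by a term of order $\Delta/\varepsilon$. To close this gap, every hidden direction must be one in which the self-concordance inequality is tight. For a separable kernel, we can use coordinate directions pointing towards the boundary.

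A *profile* is a function $\psi\in\mathbf C^3(-\infty,\varrho)$, with $0<\varrho<\infty$, that has the following properties:

- $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$;
- $\psi''$ is positive and non-decreasing;
- $\psi(r)\to\infty$ and $\liminf\psi'(r)/\sqrt{\psi''(r)}>0$ as $r\uparrow\varrho$.

**Proposition 5.4.** *Let $\psi$ be a profile, $L=1$, $\pi>0$ and $N\psi^*(\varepsilon)<\Delta$. For all sufficiently large $n$, the kernel $h(y)=\sum_{j=1}^n\psi(y_j)$ with initial point $0$ admits an $(N,\pi)$-hard family. Its pieces have the form $h-G_i$, where $G_i$ is convex, is non-decreasing in each coordinate, and satisfies $G_i\le h/2+\mathrm{const}$.*

*Proof. Parameters.* The function $\psi^*$ is finite and continuous on $[0,\infty)$. Choose $\varepsilon<\bar\varepsilon<t$ with $N\psi^*(t)<\Delta$. Next choose $r_0\in(0,\varrho/3)$ such that

$$t-\psi'(3r_0)>\bar\varepsilon\sqrt{\psi''(3r_0)} .\tag{5.5}$$

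The properties of a profile imply

$$b:=\inf_{0<r<\varrho}\frac{\psi'(r)}{r\sqrt{\psi''(r)}}>0 .$$

Put $R=N\varrho^2/2+2\bar\varepsilon^2/b^2$. Choose first $\gamma\in(0,t]$ and then $\vartheta\in(0,1/(2N)]$ so small that

$$\vartheta R\le\frac{\gamma r_0}4,\qquad\Delta_0:=N(1-N\vartheta)\,\psi^*\Big(\frac{t+\gamma}{1-N\vartheta}\Big)<\Delta .$$

Finally, put $r_1=\gamma r_0/(4t)\le r_0$ and $\kappa=\gamma r_0/2$, and fix an integer $K>\bar\varepsilon^2/\psi'(-r_1)^2$. None of these constants depends on $n$.

*The pieces.* Take $NK$ disjoint blocks of $\lfloor n/(NK)\rfloor$ coordinates, labeled by pairs $(k,a)$ with $1\le k\le N$ and $1\le a\le K$. From each block, independently draw a uniform coordinate $J_{k,a}$. Let $Z_k=(J_{k,a})_{a\le K}$ and $I_k=\{1,\dots,K\}^k$.

For $i=(a_1,\dots,a_k)$, we call $J_{1,a_1},\dots,J_{k,a_k}$ its *marked* coordinates and write $y_{(l)}=y_{J_{l,a_l}}$. With $Q(y)=\frac12\sum_j(y_j^+)^2$, define $P_i=h-G_i$, where

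$$G_i(y)=(N-k)\vartheta Q(y)+t\sum_{l\le k}y_{(l)}+\gamma\sum_{l<k}\big(y_{(l)}-2r_0\big).$$

Each of the $K$ children $i'=(i,a_{k+1})$ satisfies

$$P_{i'}(y)-P_i(y)=\vartheta Q(y)+\gamma\big(2r_0-y_{(k)}\big)-ty_{(k+1)} .\tag{5.6}$$

*Condition (A).* The function $G_i$ is convex and non-decreasing in each coordinate. Since $\psi''\ge1$ on $[0,\varrho)$, we have $Q\le h$. Thus

$$G_i\le N\vartheta h+(t+\gamma)\sum_{l\le k}y_{(l)}^+\le\frac h2+2Nt\varrho .$$

The first inequality gives $P_i\ge-\Delta_0$, by minimizing in each coordinate separately. The second shows that the sublevel sets are compact. The pieces of level one vanish at $0$.

*Nearly stationary pieces.* Let $i\in I_k$, and suppose that

$$\chi_{P_i}(y)^2=\sum_j\frac{(\partial_jP_i(y))^2}{\psi''(y_j)}\le\bar\varepsilon^2 .$$

This has three consequences.

(i) *We have $y_{(k)}>3r_0$.* Otherwise the partial derivative in this coordinate is at most $\psi'(3r_0)-t$, while $\psi''(y_{(k)})\le\psi''(3r_0)$. This contradicts (5.5).

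(ii) *We have $Q(y)\le R$.* An unmarked coordinate with $y_j>0$ satisfies

$$\partial_jP_i\ge\psi'(y_j)-\tfrac12y_j\ge\tfrac12\psi'(y_j)\ge\tfrac b2\,y_j\sqrt{\psi''(y_j)} .$$

These coordinates contribute at most $2\bar\varepsilon^2/b^2$ to $Q$. The marked coordinates contribute at most $N\varrho^2/2$.

(iii) *Fewer than $K$ unmarked coordinates are below $-r_1$.* Each such coordinate contributes at least $\psi'(-r_1)^2$ to $\chi_{P_i}^2$, because $\psi''\le1$ on the negative axis.

If $k<N$, then (iii) provides a child with $y_{(k+1)}\ge-r_1$. By (i) and (ii), the difference (5.6) for this child is at most

$$\frac{\gamma r_0}4-\gamma r_0+\frac{\gamma r_0}4=-\kappa .$$

Hence, in every realization, all active pieces of level less than $N$ satisfy $\chi_{P_i}>\bar\varepsilon$.

*Condition (B).* Fix $k$, $y$ and $Z_1,\dots,Z_{k-1}$. We distinguish two cases.

Suppose first that $\vartheta Q(y)\ge2t\varrho+\gamma r_0$. Then every difference (5.6) is at least $\kappa$, so only pieces of level one are active. Since $Q(y)>R$, they satisfy $\chi_{P_i}(y)>\bar\varepsilon$ by (ii).

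Otherwise, at most $B=2(2t\varrho+\gamma r_0)/(\vartheta r_1^2)$ coordinates of $y$ exceed $r_1$. With probability at least $1-B/\lfloor n/(NK)\rfloor$, none of them is among the $J_{l,a}$ with $l\ge k$. This probability is at least $1-\pi$ for large $n$.

On this event, every piece of level at least $k$ satisfies $\chi_{P_i}(y)>\bar\varepsilon$, by (i). By (5.6), each of its children lies above it by at least $\gamma r_0-tr_1\ge\kappa$. So no piece of level greater than $k$ is active, and (B) follows. ∎

**Theorem 5.5.** *Fix $L,\Delta,\varepsilon>0$ and $\pi\in(0,1/2)$. Let $h(x)=-\sum_j\ln x_j$ on $\mathbb R^n_{++}$, or let $h(X)=-\ln\det X$ on the positive definite $n\times n$ matrices. For all sufficiently large $n$ and every initial point,*

$$\mathbf N(h,x^0)=\left\lceil\frac\Delta{\varepsilon-L\ln(1+\varepsilon/L)}\right\rceil .$$

*HBA always succeeds within this number of queries. With one query fewer, every method has success probability at most $\pi$ on some admissible function.*

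*Proof.* The upper bound is Proposition 3.1. For the lower bound, take $L=1$ and $N=\lceil\Delta/\omega(\varepsilon)\rceil-1$, so that $N\omega(\varepsilon)<\Delta$. We may assume $N\ge1$.

*The orthant.* A diagonal scaling moves $x^0$ to the vector of ones. In the variables $y_j=1-x_j$, the kernel equals $h_0(y)=\sum_j\omega_*(y_j)$ up to an affine function. The function $\omega_*$ is a profile with $\varrho=1$, and its conjugate is $\omega$. Proposition 5.4 gives an $(N,\pi/(N+1))$-hard family $P_i=h_0-G_i$, and Proposition 4.2 applies.

*The semidefinite cone.* A congruence moves the initial point to $I$. We may take $h(X)=\operatorname{tr}X-n-\ln\det X$. With $y_j=1-X_{jj}$, define

$$\hat P_i(X)=h(X)-G_i(y).$$

Hadamard's inequality gives $h(X)\ge h_0(y)$. Hence $\hat P_i(X)\ge P_i(y)\ge-\Delta_0$ and $\hat P_i\ge h/2-\mathrm{const}$. Also, $h-\hat P_i$ is convex and $\hat P_i(I)=P_i(0)$. This proves (A).

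The differences between pieces are unchanged, so the same indices are active at $X$ and at $y$. Moreover, $\nabla\hat P_i(X)=\Lambda-X^{-1}$, where $\Lambda$ is diagonal with entries $\Lambda_j=1+\partial_jG_i(y)>0$. Therefore

$$\chi_{\hat P_i}(X)^2=\operatorname{tr}\big((X\Lambda-I)^2\big)=\sum_j(X_{jj}\Lambda_j-1)^2+\sum_{j\ne l}\Lambda_j\Lambda_lX_{jl}^2 .$$

The first sum equals $\chi_{P_i}(y)^2$, and the second is non-negative. Thus (B) is inherited from the orthant, and Proposition 4.2 applies again. ∎

In particular, on these cones the explicit step of HBA loses nothing in the worst case against solving the Bregman proximal subproblem exactly.

### 5.3 The role of the order $\nu$

For fixed $M,\sigma,L,\Delta,\varepsilon>0$, let $\mathbf N_\nu$ be the supremum of $\mathbf N(h,x^0)$ over all dimensions, all sets $\mathcal C$, all $x^0\in\mathcal C$ and all $h\in\mathcal F_{M,\nu}(\mathcal C)$ with $H\succeq\sigma I$.

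**Theorem 5.6.**

*(a) If $\nu\in(2,3]$ and $c$ is given by (3.1), then*

$$\mathbf N_\nu=\left\lceil\frac\Delta{L\varphi_c^*(\varepsilon/L)}\right\rceil ,$$

*and HBA attains this bound.*

*(b) If $\nu\in(3,4]$, then $\mathbf N_\nu=\infty$.*

*Both statements remain true if the supremum is restricted to separable kernels on translated orthants.*

*Proof.* (a) The upper bound is Proposition 3.1. For the lower bound, we modify $\varphi_c$ so that it becomes strongly convex. Given $\zeta\in(0,1/c)$, let

$$\Gamma(r)=\begin{cases}0,&r\le0,\\ r^2/(4\zeta),&0\le r\le2\zeta,\\ r-\zeta,&r\ge2\zeta.\end{cases}$$

Define $\psi$ on $(-\infty,1/c+\zeta)$ by $\psi(0)=\psi'(0)=0$ and $\psi''=(1-c\Gamma)^{-q}$. Since $q\ge2$, this is a profile. It satisfies $\psi''\ge1$ and $0\le\psi'''\le qc(\psi'')^{\nu/2}$.

The kernel $h(x)=\sum_j\psi(\sqrt\sigma x_j)$ has $H\succeq\sigma I$. Write $\psi_j''$ and $\psi_j'''$ for the derivatives at $\sqrt\sigma x_j$. Then

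$$\begin{aligned}|D^3h(x)[v,u,u]|&\le\|u\|_x^2\max_j\frac{\psi_j'''}{\psi_j''}\sqrt\sigma|v_j|\\&\le qc\,\|u\|_x^2\max_j\Big(\sqrt{\sigma\psi_j''}\,|v_j|\Big)^{\nu-2}\big(\sqrt\sigma|v_j|\big)^{3-\nu}\\&\le M\|u\|_x^2\|v\|_x^{\nu-2}\|v\|_2^{3-\nu}.\end{aligned}$$

Thus $h\in\mathcal F_{M,\nu}$.

Since $\Gamma(r)\ge r-\zeta$, we have $\psi(r)\ge\varphi_c(r-\zeta)$ for $r\ge\zeta$. It follows that $\psi^*(t)\le\varphi_c^*(t)+\zeta t$. If $NL\varphi_c^*(\varepsilon/L)<\Delta$, then $NL\psi^*(\varepsilon/L)<\Delta$ for small $\zeta$. Propositions 5.4 and 4.2, applied in the variables $y=\sqrt\sigma x$, give $\mathbf N(h,0)>N$ for large $n$.

(b) Use the same profile with $q=2$, an arbitrary $c>0$ and $\zeta=1/(2c)$. For $a>0$, let $h(x)=\sum_j\psi(ax_j)$. This kernel is coercive, and the preceding computation shows that it has order three with constant $2c$.

Since $\|v\|_x\ge a\|v\|_2$ and $\nu>3$,

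$$\|v\|_x\le a^{3-\nu}\|v\|_x^{\nu-2}\|v\|_2^{3-\nu}.$$

Hence $h\in\mathcal F_{M,\nu}$ and $H\succeq\sigma I$ as soon as $a^{\nu-3}\ge2c/M$ and $a^2\ge\sigma$.

On the other hand, $L\psi^*(\varepsilon/L)\le\varepsilon\varrho=3\varepsilon/(2c)$. Given any $N$, choose $c>3N\varepsilon/(2\Delta)$. Propositions 5.4 and 4.2 again give $\mathbf N(h,0)>N$ for large $n$. ∎

For $\nu>3$, the descent estimates of [11] involve an upper bound $\tau_h$ on the Hessian over a sublevel set of $F_\mu$. Theorem 5.6(b) shows that some additional parameter is indeed unavoidable. However, $\tau_h$ depends on $\mu$, and [11, Thm. 5.10] sets $\mu=4\varepsilon$. That theorem asserts that $\mathcal O(\varepsilon^{-2})$ iterations yield either $f-f^*\le\varepsilon$ or $\chi_{F_\mu}\le\varepsilon$. The next example shows that the dependence on $\mu$ cannot be ignored.

**Example 5.7.** On $(0,\infty)$, let $f(x)=x^p$ with $p\in(0,1/2)$, and let $h(x)=x^2/2-\ln x$. The objective is concave, so (L) holds for every $L>0$. Since $h''\ge1$ and $|h'''|\le2(h'')^{3/2}$, we have $h\in\mathcal F_{2,4}$.

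Run $\mathrm{HBA}(4\varepsilon,L)$ with the step size for $\nu=4$, starting from the analytic center $1$. The potential decreases along the iterates and is increasing on $[1,\infty)$. All iterates therefore lie in $(0,1]$.

The step rule of [11, Prop. 3.5] satisfies $\alpha\delta<1$, where now $\delta=2h''(x)|d|$. A step from $x$ thus has length less than $x^2/2$, and it increases $1/x$ by at most $1/(2-x)\le1$. After $k$ steps, $x\ge1/(k+1)$.

For $x\in(0,1]$,

$$\chi_{F_\mu}(x)=\frac{|px^p+4\varepsilon(x^2-1)|}{\sqrt{1+x^2}}\ge\frac{px^p-4\varepsilon}{\sqrt2}.$$

Both alternatives of the cited theorem therefore require $px^p\le6\varepsilon$. Reaching either takes at least $(p/(6\varepsilon))^{1/p}-1$ iterations, which is not $\mathcal O(\varepsilon^{-2})$.

## 6 Conclusion

For $\nu\le3$, the step size of [11] is exactly minimax optimal over the classes of Theorem 5.6, although it was derived from a one-step estimate. For given $L$ and $\Delta$, no standard self-concordant kernel in sufficiently high dimension improves the leading term $2L\Delta/\varepsilon^2$. Beyond order three, no method has a guarantee depending only on $M,\sigma,L,\Delta$ and $\varepsilon$.

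Two restrictions should be kept in mind. First, the lower bounds use the fact that (L) is one-sided. Under a two-sided condition the constant changes: in the Euclidean case, longer gradient steps reduce $2$ to $3\sqrt3/4$ [1]. Second, the dimension is large, and we have not optimized it. Finding the smallest dimension in which the constant $2$ persists, and the exact complexity under two-sided relative smoothness, are natural next questions.

## Appendix A. Proof of Proposition 4.2

Fix a method. We regard it as defined on all sequences of answers, extending it arbitrarily where necessary. Choose $\eta\in(0,1)$ such that

$$2\eta<\kappa,\qquad(1-\eta)(\bar\varepsilon-\eta)>\varepsilon,\qquad\Delta_0+4\eta\le\Delta .$$

### A.1 Perturbing the pieces

There is a positive function $\Theta\in\mathbf C^2(\mathcal C)$ such that, for every monomial $g$ of degree at most $2N$,

$$|\Theta g|\le1,\qquad\|\nabla(\Theta g)(x)\|_x^*\le1,\qquad-H\preceq\nabla^2(\Theta g)\preceq H\quad\text{on }\mathcal C.$$

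To construct it, take non-negative smooth functions $\Theta_1,\Theta_2,\dots$ with compact supports in $\mathcal C$, whose positivity sets cover $\mathcal C$. Scale $\Theta_l$ so that all the finitely many products $\Theta_lg$, together with their first two derivatives, are bounded by $2^{-l}$ in both the Euclidean and the local norms. Then put $\Theta=\sum_l\Theta_l$.

Let $V$ be the finite-dimensional space with basis $\{\Theta g\}$. For each piece, draw $W_i\in V$ with coefficients uniform on $[-\eta/\dim V,\eta/\dim V]$. All coefficients are independent of each other, of $Z=(Z_1,\dots,Z_N)$ and of the seed. Then $|W_i|\le\eta$, $\|\nabla W_i(x)\|_x^*\le\eta$ and $\nabla^2W_i\preceq\eta H$. Put

$$\tilde P_i=(1-\eta)(P_i+W_i).$$

The function $h-\tilde P_i=(1-\eta)(h-P_i)+\eta h-(1-\eta)W_i$ is convex.

Fix an ordering of the indices. The *ideal oracle* answers a query $x$ with the value and gradient of the first $\tilde P_i$ that attains $\min_j\tilde P_j(x)$. We call the first $N$ steps of the method against this oracle the *ideal run*.

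### A.2 One level per query

Condition on the seed and on $W=(W_i)$. Consider an auxiliary run in which the $k$-th query is answered in the same way, but using only the pieces of level at most $k$. Its $k$-th query $\hat x^k$ is a function of $Z_1,\dots,Z_{k-1}$.

By (B) and a union bound, the following holds with probability at least $1-N\pi$. For all $k\le N$, every piece active at $\hat x^k$ has level at most $k$ and satisfies $\chi_{P_i}(\hat x^k)>\bar\varepsilon$.

Every index minimizing $\tilde P_i(x)$ is active at $x$, because $2\eta<\kappa$. On the event above, induction on $k$ therefore shows that the auxiliary and ideal runs coincide. All their answers have gradients of local norm greater than $(1-\eta)(\bar\varepsilon-\eta)>\varepsilon$.

### A.3 Ties have probability zero

We claim that, almost surely, the values $\tilde P_i(x^k)$ are pairwise distinct at every query of the ideal run.

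Condition on the seed and on $Z$. The law of $W$ is absolutely continuous with respect to the law under which all its coefficients are independent standard Gaussians. It suffices to prove the claim under this Gaussian law. We equip $V$ with the inner product that makes its basis orthonormal.

After each query $x^j$, reveal $W_i(x^j)$ and $\nabla W_i(x^j)$ for all $i$. This information determines the oracle's answer, and hence the next query. Put

$$V_k=\{v\in V:\ v(x^j)=0\text{ and }\nabla v(x^j)=0\text{ for all }j<k\}.$$

Given the information revealed before query $k$, the functions $W_i$ are independent, and each is a known translate of a standard Gaussian vector in $V_k$. This follows by induction. Once the past is fixed, the next observation is equivalent to observing the orthogonal projection of each $W_i$ onto the complement of $V_{k+1}$ in $V_k$. The component in $V_{k+1}$ is independent of this projection.

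If $x^k$ differs from all earlier queries, then $V_k$ contains the function

$$x\mapsto\Theta(x)\prod_{j<k}\|x-x^j\|_2^2 ,$$

which does not vanish at $x^k$. The values $W_i(x^k)$ are then conditionally independent Gaussians with positive variance, so a tie has probability zero. A repeated query creates no new tie. This proves the claim.

We return to the original law of $W$. Let $T$ be the smallest gap between the lowest and the second lowest value $\tilde P_i(x^k)$ along the ideal run, with $T=\infty$ if there is only one piece. Since $T>0$ almost surely, there is a deterministic $a\in(0,\eta]$ such that

$$\mathbb P(T\le2a)\le\pi .$$

### A.4 Smoothing

Let the variables $U_i$ be independent, with a smooth even density supported in $[-1,1]$. For a vector $z$ indexed by the pieces, define

$$S(z)=\mathbb E_U\min_i(z_i+aU_i).$$

The function $S$ is smooth, concave and non-decreasing in each variable, and $S(z+t\mathbf 1)=S(z)+t$. Its gradient is therefore a probability vector. Moreover, $|S(z)-\min_iz_i|\le a$. If $z_i+2a<z_j$ for all $j\ne i$, then $S$ agrees with the $i$-th coordinate function near $z$.

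Set $f(x)=S\big((\tilde P_i(x))_i\big)$, so that $f\in\mathbf C^1(\mathcal C)$. Let $\beta$ be the gradient of $S$ at $(\tilde P_i(x))_i$. Concavity of $S$ and convexity of $h-\tilde P_i$ give

$$f(y)-f(x)\le\sum_i\beta_i\big(\tilde P_i(y)-\tilde P_i(x)\big)\le\langle\nabla f(x),y-x\rangle+D_h(y,x).$$

We also have $|f-(1-\eta)\min_iP_i|\le2\eta$. By (A), the sublevel sets of $f$ are compact, and $f(x^0)-f^*\le\Delta_0+4\eta\le\Delta$. Thus every realization of $f$ is admissible.

When $T>2a$, the run of the method on $f$ coincides with the ideal run. By A.2 and A.3, the probability of success within $N$ queries, taken over $Z$, $W$ and the seed, is at most $(N+1)\pi$. Hence there is a fixed realization of $(Z,W)$ for which the probability over the seed alone is at most $(N+1)\pi$. ∎
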